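# ON THE SOLUTION CONTINUITY OF MONOTONE GENERALIZED SYSTEMS AT ALMOST EVERY TILT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parametric generalized systems on compact convex subsets of $R^n$, with values in $R^m$ ordered by a polyhedral cone, whose data are continuous and cone-convex in the second variable. Monotonicity is assumed at the reference parameter only, and it need not be strict. We prove that, after adding any linear term outside a set of $\sigma$-finite $(mn-1)$-dimensional measure, the efficient, weak efficient and proper efficient solution sets are Hausdorff continuous at that parameter. If the reference bifunction is also uniformly Lipschitz in its second variable, then for almost every linear term these sets are Hölder continuous there with respect to the data, with every exponent below $1/(m+1)$. For $n\ge m$, no exponent above $1/(m+1)$ is possible in general. The main tool is a covering theorem for monotone operators.

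**Key words:** *lower semicontinuity, Hölder continuity, parametric generalized systems, monotone operators, linear perturbations*

**Mathematics Subject Classification:** *49K40, 90C31, 49J53, 47H05*

---

## 1 Introduction

Generalized systems, also called vector equilibrium problems, include vector variational inequalities and vector optimization problems. The basic question of their stability theory is whether the solution set moves continuously with the data. On compact sets, upper semicontinuity of the weak efficient solution set is automatic. The difficulty is lower semicontinuity, which fails even for linear programs.

The known sufficient conditions exclude this failure by additional hypotheses. Cheng and Zhu [8], Gong and Yao [14] and Gong [13] assumed strict monotonicity, so that every scalarized problem has exactly one solution. Chen and Li [7] removed a uniform compactness assumption from [13, 14] and also considered proper efficient solutions. Li and Chen [17] used a condition on a gap function, and Peng et al. [19] used substitutes for strict monotonicity. Hölder estimates were obtained under strong monotonicity or strong pseudomonotonicity assumptions by Lee et al. [16], Anh and Khanh [2] and Bednarczuk [4].

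One may instead ask what is true for most problems. The theorem of Fort [11] gives continuity of the weak solution mapping on a residual set, but such a set may have measure zero, and no rate follows. Almost all linear perturbations were studied by Bolte et al. [5] for semialgebraic scalar programs and by Hamada et al. [15] for smooth strongly convex vector problems. For one monotone variational inequality, results of this kind follow from the fine properties of monotone operators [1, 18]. With several criteria, a continuum of scalarized problems must be controlled at once, and no small linear perturbation need make them all uniquely solvable.

In this paper, we show that plain monotonicity is almost always enough. We work in finite dimensions with a polyhedral ordering cone and add to the bifunction a linear term, called a tilt. Outside a set of tilts of codimension one, all the solution sets considered in [7] are Hausdorff continuous at the reference problem (Theorem 5.2). The constraint set may move, and the perturbed problems must be continuous and convex in the second variable but need not be monotone. Under a Lipschitz condition in the second variable, we obtain Hölder continuity and an error bound of every order $\alpha<1/(m+1)$, outside a set of tilts of dimension at most $mn-1+m\alpha/(1-\alpha)<mn$ (Theorem 6.1). Examples show that codimension one is optimal, that the threshold $1/(m+1)$ is optimal for $n\ge m$, and that monotonicity cannot be dropped. We do not decide the endpoint exponent.

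The closest geometric precedent is the theorem of Ewald, Larman and Rogers [9], extended by Zalgaller [22], on the directions of segments in the boundary of a convex body. Its proof uses a covering by caps; see also [3, 20]. A monotone operator has no epigraph to cover, and its skew-symmetric part is not controlled by monotonicity. We construct a substitute from the enlargements of Burachik et al. [6]. On each cell of this covering the operators are nearly affine and skew-symmetric, and we estimate the unstable tilts of this algebraic model by the method of Yomdin [21].

Section 2 fixes the setting. Section 3 contains the covering theorem and Section 4 the estimate of the unstable tilts. Continuity and Hölder continuity are established in Sections 5 and 6, respectively.

## 2 Preliminaries

Let $C\subset R^m$ be a pointed polyhedral convex cone with nonempty interior, and let $C^*$ be its dual cone. Let $\Lambda$ be a metric space and fix $\mu_0\in\Lambda$. Let $A:\Lambda\to2^{R^n}$ and $F:B\times B\times\Lambda\to R^m$, where $A(\mu)\subset B\subset R^n$ for all $\mu$. We use the following assumptions.

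(H1) $A$ is continuous with nonempty compact convex values, and $F$ is continuous.

(H2) For all $\mu$ and $x\in A(\mu)$, $F(x,x,\mu)=0$ and $F(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$, that is, $f(F(x,\cdot,\mu))$ is convex for each $f\in C^*$.

(H3) $F(x,y,\mu_0)+F(y,x,\mu_0)\in-C$ for all $x,y\in A(\mu_0)$.

(H4) $F(x,\cdot,\mu_0)$ is Lipschitz on $A(\mu_0)$, uniformly in $x\in A(\mu_0)$.

Assumption (H4) is needed only for Hölder estimates. It holds for every vector variational inequality with a continuous operator.

A *tilt* is an $m\times n$ matrix $b$, with rows $b_i$. Put $F^b(x,y,\mu)=F(x,y,\mu)-b(y-x)$. The efficient, weak efficient and $f$-efficient solution sets of the tilted system are
$$V(b,\mu)=\{x\in A(\mu)\mid F^b(x,y,\mu)\notin-C\setminus\{0\},\ \forall y\in A(\mu)\},$$
$$V_W(b,\mu)=\{x\in A(\mu)\mid F^b(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in A(\mu)\},$$
$$V_f(b,\mu)=\{x\in A(\mu)\mid f(F^b(x,y,\mu))\ge0,\ \forall y\in A(\mu)\}.$$
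Let $V_P=\bigcup_{f\in\operatorname{int}C^*}V_f$. Under (H2), Theorems 2.1 and 2.3 of [12] show that $V_W=\bigcup_{f\in C^*\setminus\{0\}}V_f$, and that the globally, Henig, super and cone-Benson efficient solution sets all equal $V_P$. Clearly $V_P\subset V\subset V_W$.

Write $K=A(\mu_0)$, and let $d_H$ be the Hausdorff distance. The *size of the perturbation* $\eta(\mu)$ is the larger of $h=d_H(A(\mu),K)$ and
$$\sup\{|F(x,y,\mu_0)-F(x',y',\mu)|\ :\ x,y\in K,\ x',y'\in A(\mu),\ |x-x'|\le h,\ |y-y'|\le h\}.$$
By (H1) and compactness, $\eta(\mu)\to0=\eta(\mu_0)$ as $\mu\to\mu_0$. A set-valued mapping $\Sigma$ is *H-continuous* at $\mu_0$ if $d_H(\Sigma(\mu),\Sigma(\mu_0))\to0$. This implies lower semicontinuity at $\mu_0$.

We write $\mathbb B$ for a closed Euclidean unit ball and $|E|$ for the volume of a set $E$. The symbols $\lesssim$, $\approx$ and $O(\cdot)$ hide constants whose dependence is specified below. For a symmetric convex set $E$, $O(E)$ denotes a constant multiple of $E$ or an element of it. We use three standard facts about convex bodies in $R^n$ (see [20]).

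- If $D$ has centroid $\bar p$, then $-(D-\bar p)\subset n(D-\bar p)$. Hence $\bar p+(D-D)/(n+1)\subset D$.
- A symmetric body lies between its John ellipsoid $Q$ and $\sqrt n\,Q$.
- Consequently, the volume of a symmetric body is comparable to the volume of its section by a subspace times the volume of its projection onto the orthogonal complement.

**Lemma 2.1.** *Let $\mathcal Z\subset\rho\mathbb B\subset R^l\times R^k$ be defined by at most $s$ polynomial equations and inequalities of degree at most $3$, and let $\pi$ be the projection onto $R^l$. For $z\in\mathcal Z$, let $\mathcal K(z)$ be the image under $\pi$ of the vectors of length at most one that satisfy the equations linearized at $z$. Then*
$$|\pi(\mathcal Z)|\le c(l,k,s,\rho)\sup_{z\in\mathcal Z}|\mathcal K(z)|.$$

*Proof.* Apply semialgebraic choice, with the coefficients as parameters. It gives a semialgebraic section of $\mathcal Z\to\pi(\mathcal Z)$ of bounded complexity. The image of this section has dimension at most $l$, and its $l$-dimensional measure is bounded in terms of $l,k,s,\rho$ by the Cauchy–Crofton formula (see [21]). The Jacobian of $\pi$ on this image at a smooth point $z$ is at most $|\mathcal K(z)|/|\mathbb B|$. The area formula completes the proof. □

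**Lemma 2.2.** *Let $P\ge P'$ be symmetric positive definite matrices and let $S$ be skew-symmetric. Then*
$$\det P\,\det(P'+S^TP^{-1}S)=\det P'\,\det(P+S^TP'^{-1}S)\le\det(P+S)\det(P'+S).$$

*Proof.* The first two expressions are the Schur expansions of $\det\begin{pmatrix}P&S\\S&P'\end{pmatrix}$. Put $M=P'+S$ and $E=(P-P')^{1/2}$. Since $P'+S^TP'^{-1}S=M^TP'^{-1}M$, the second expression equals
$$(\det M)^2\det(I+EM^{-1}P'M^{-T}E).$$
The last matrix is the symmetric part of $I+EM^{-1}E$. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. Finally, $\det M\det(I+EM^{-1}E)=\det(P+S)$. □

## 3 A Covering Theorem for Monotone Operators

In this section $\Omega=\operatorname{int}K\ne\emptyset$ and $0<t\le1$. Constants depend only on $m$ and $n$ unless stated otherwise. An *operator* is a monotone set-valued mapping from $\Omega$ to $R^n$ with nonempty values. Such a mapping is locally bounded.

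The enlargement [6] of an operator $T$ at $x\in\Omega$ is
$$D(x)=\{p\mid\langle p-q,y-x\rangle\le t,\ \forall y\in\Omega,\ q\in T(y)\}.$$
It is a convex body containing $T(x)$. We denote its centroid by $\bar p(x)$ and define the norm
$$\|v\|_x=t^{-1}\max\{\langle p-p',v\rangle\mid p,p'\in D(x)\}.$$

**Lemma 3.1.** (i) *If $p\in D(x)$ and $p'\in D(x')$, then $\langle p-p',x-x'\rangle\ge-4t$.*

(ii) *If $x\pm v\in\Omega$ and $q_\pm\in T(x\pm v)$, then $\|v\|_x\le2+\langle q_+-q_-,v\rangle/t$.*

(iii) *If $\|v\|_x<1/2$, then $x+v\in\Omega$, and $\langle q-p,v\rangle\le3t$ for all $p\in T(x)$ and $q\in T(x+v)$.*

(iv) *Every $p_0\in R^n$ equals $\bar p(x)$ for some $x\in\Omega$. For this $x$, the set $D(x)$ is bounded in terms of $|p_0|$, $K$ and a bound for $T$ on a fixed closed ball in $\Omega$.*

*Proof.* For (i), test both inclusions at $y=(x+x')/2$ and add. For (ii), test at $y=x\pm v$.

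(iii) We may assume $x=0$, $p=0$ and $t=1$. Put $g(y)=\inf_{q\in T(y)}\langle q,y\rangle\ge0$. Then $D(0)$ is the polar of
$$E=\{y/(1+g(y))\mid y\in\Omega\}\subset\Omega.$$
By monotonicity along rays, each $u\in E$ has some $q_u\in T(u)$ with $\langle q_u,u\rangle\le1$. Monotonicity then gives
$$\langle q_u,u'\rangle+\langle q_{u'},u\rangle\le2,\qquad u,u'\in E.\tag{3.1}$$
Since $0\in D(0)$ and $\|2v\|_0<1$, the points $\pm2v$ are interior to the polar of $D(0)$. Hence they are convex combinations of points of $E$. In particular $v\in\Omega$.

Let $\bar q_\pm$ be the corresponding combinations of the $q_u$, and put $a_\pm=\langle\bar q_\pm,\pm2v\rangle$. Averaging (3.1) gives $a_-\le1$ and $-a_+-a_-\le2$, so $a_+\ge-3$. For $q\in T(v)$, average $\langle q-q_u,v-u\rangle\ge0$ over the combination representing $2v$. This gives $\langle q,v\rangle\le1-a_+/2\le3$.

(iv) The mapping $D$ is closed and locally bounded. To see that it is lower semicontinuous, let $p\in D(x)$ and $q'\in T(x')$. If $x'$ lies in a sufficiently small fixed ball about $x$, then $\langle q'-p,x'-x\rangle\le t$. For $0\le s\le1$, put $p_s=(1-s)p+sq'$ and $x_s=(1-s)x+sx'$. For $q\in T(y)$,
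$$\langle p_s-q,y-x_s\rangle=(1-s)\langle p-q,y-x\rangle+s\langle q'-q,y-x'\rangle+s(1-s)\langle q'-p,x'-x\rangle\le t.$$
Thus $p_s\in D(x_s)$. It follows that $D$, and hence $\bar p$, is continuous.

Fix a ball $y_0+r\mathbb B\subset\Omega$. Testing on this ball gives a constant $M$ such that
$$r|p|\le M+\langle p,x-y_0\rangle,\qquad p\in D(x).\tag{3.2}$$
For $p\in D(x)$ there is $p'\in D(x)$ with $p+np'=(n+1)\bar p(x)$. Hence
$$r|p|\le(n+1)\big(M+\langle\bar p(x),x-y_0\rangle\big),$$
which gives the asserted bound. By (iii), the diameter of $D(x)$ tends to infinity as $x\to\partial K$. Therefore $\langle\bar p(x)-p_0,x-y_0\rangle>0$ near $\partial K$. Brouwer's theorem, on a slightly smaller homothetic copy of $K$, gives a zero of $\bar p-p_0$. □

Now fix operators $T_1,\dots,T_m$, a vector $\theta\in(0,1]^m$ and $\delta>0$ with $t\le\delta^2\le1$. We apply the preceding notation to
$$T=\tau I+\sum_{i=1}^m\theta_iT_i,\qquad\tau=t/\delta^2.$$
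Let $Q(x)$ be the John ellipsoid of $\{v\mid\|v\|_x\le1/4\}$. For an ellipsoid $Q=\{v\mid\langle Hv,v\rangle\le t\}$, with $H$ symmetric, put
$$Q^*=HQ=\{w\mid\langle w,v\rangle\le t,\ \forall v\in Q\}.$$
We call $H$ the matrix of $Q$. Note that $Q(x)^*\approx D(x)-D(x)$.

**Lemma 3.2.** *Let $x\in\Omega$.*

(i) *$Q(x)\subset\delta\mathbb B$, and hence $(t/\delta)\mathbb B\subset Q(x)^*$.*

(ii) *There are $c_i\in\theta_iT_i(x)$ and skew-symmetric matrices $S_i$ such that*
$$\theta_iT_i(x+v)\subset c_i+S_iv+O(Q(x)^*),\qquad v\in Q(x).\tag{3.3}$$

(iii) *There is a constant $c>0$ such that $\|y-x\|_x\le c$ implies $Q(y)\approx Q(x)$.*

*Proof.* (i) If $|w|\le2t/\delta$, then $\langle w,y-x\rangle\le t+\tau|y-x|^2$. Thus $T(x)+(2t/\delta)\mathbb B\subset D(x)$.

(ii) Change coordinates linearly, and dually for the values, so that $t=1$ and $Q(x)=Q(x)^*=\mathbb B$. This preserves monotonicity and skew-symmetry. Fix $c_i\in\theta_iT_i(x)$, and let $r(v)$ denote any element of $\theta_iT_i(x+v)-c_i$. Each summand of $T$ is monotone, so Lemma 3.1(iii) gives $0\le\langle r(v),v\rangle\le3$ on $\mathbb B$. Therefore
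$$a(v,v'):=\langle r(v),v'\rangle+\langle r(v'),v\rangle\le6,\qquad v,v'\in\mathbb B.$$
Since $a(v,v')+a(-v,v')=\langle r(v)+r(-v),v'\rangle$, we get $|r(v)+r(-v)|\le12$, and then $|a(v,v')|\le18$.

Let $v'$ run through the coordinate vectors, with fixed choices of $r(v')$. We obtain $r(v)=Lv+O(1)$ for a matrix $L$. Letting $v$ also run through the coordinate vectors gives $L+L^T=O(1)$. Take $S_i=(L-L^T)/2$.

(iii) If $y\in x+Q(x)/2$, then (3.3) and Lemma 3.1(ii) give $\|v\|_y\lesssim1$ for $v\in Q(x)/2$. Thus $\|\cdot\|_y\lesssim\|\cdot\|_x$. If $c$ is small, this implies $x\in y+Q(y)/2$, and the reverse inequality follows. □

For $R\ge1$, let $K_R$ be the set of $x\in\Omega$ such that $Q(x)^*\subset R\mathbb B$ and $T_i(x+Q(x))\subset R\mathbb B$ for all $i$.

**Theorem 3.3.** *There are finitely many points $x_j\in K_R$ with the following properties. Here $Q_j=Q(x_j)$ has matrix $H_j$, and $S_{ij}$ are the matrices in (3.3) at $x_j$.*

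(i) *Every $x\in K_R$ lies in $x_j+Q_j/2$ for some $j$ with $Q_j\approx Q(x)$.*

(ii) *With a constant depending only on $m,n,K,R$,*
$$\sum_j|Q_j|\max_{\omega\in[0,3]^m}\det\Big(I+H_j+\sum_i\omega_iS_{ij}\Big)\lesssim1.$$

*Proof.* Fix a small constant $\varepsilon>0$. Choose a maximal family of points $x_j\in K_R$ for which the sets $x_j+\varepsilon Q_j$ are disjoint. It is finite because $Q_j\supset(t/R)\mathbb B$. For $x\in K_R$, the set $x+\varepsilon Q(x)$ meets some $x_j+\varepsilon Q_j$. Applying Lemma 3.2(iii) at a common point gives $Q(x)\approx Q_j$ and $x\in x_j+O(\varepsilon Q_j)$. This proves (i).

The determinant in (ii) is a positive polynomial of degree at most $n$ in $\omega$. By interpolation, it suffices to bound the sum for each fixed $\omega\in\{1,\dots,n+1\}^m$. Put $T'=I+\sum_i(\omega_i-1)T_i$, and choose $a(y)\in T'(y)$ for each $y$. Define
$$Z(y)=a(y)+\bar p(y)+\frac{D(y)-D(y)}{2(n+1)},\qquad Z_j=\bigcup_{y\in x_j+\varepsilon Q_j}\operatorname{int}Z(y).$$
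The sets $Z_j$ lie in a ball whose radius depends only on $m,n,K,R$. We show that they are large and have bounded overlap.

Put $L=I+\sum_i\omega_iS_{ij}$. By (3.3), there is a point $z_j$ such that, for $v\in\varepsilon Q_j$, the set $Z(x_j+v)$ contains a translate of $cQ_j^*$ centered in $z_j+Lv+O(Q_j^*)$. Take a maximal subset of $\varepsilon LQ_j$ that is separated by a large constant in the norm with unit ball $Q_j^*$. It has $\gtrsim|LQ_j+Q_j^*|/|Q_j^*|$ points, and the corresponding translates are disjoint. Hence
$$|Z_j|\gtrsim|LQ_j+Q_j^*|\ge|(L+H_j)Q_j|=|Q_j|\det(L+H_j).$$

Suppose next that $z\in Z(y)\cap Z(y')$. Put $p=z-a(y)$, $p'=z-a(y')$ and $v=y-y'$. Monotonicity of $T'$ gives $\langle p-p',v\rangle\le0$. Moreover,
$$p+\frac{D(y)-D(y)}{2(n+1)}\subset D(y),$$
and the same holds at $y'$. Lemma 3.1(i) therefore yields
$$\|v\|_y+\|v\|_{y'}\le8(n+1).$$
Let $s=1/(20(n+1))$, $q\in T(y+sv)$ and $q'\in T(y'-sv)$. By Lemma 3.1(iii) and the last inequality,
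$$\langle q-q',v\rangle\le\langle q-p,v\rangle+\langle p'-q',v\rangle\lesssim t.$$
Monotonicity along the line and Lemma 3.1(ii) now give $\|v\|_{y''}\lesssim1$ for every $y''\in[y',y]$. A bounded number of applications of Lemma 3.2(iii) shows that $Q(y)\approx Q(y')$.

Thus, if $z\in Z_j$, all the sets $x_k+\varepsilon Q_k$ with $z\in Z_k$ lie in $x_j+O(Q_j)$ and have volume $\gtrsim|Q_j|$. They are disjoint, so their number is bounded. Summing the estimates for $|Z_j|$ proves (ii). □

## 4 Estimate of the Unstable Tilts

In this section we assume (H1)–(H3) and $C=R^m_+$, and we suppress $\mu_0$. For $\lambda\in R^m_+$, put $b_\lambda=\sum_i\lambda_ib_i$. We call $x\in K$ a *$(t,\lambda)$-solution* if
$$\sum_i\lambda_iF_i^b(x,y)\ge-t,\qquad\forall y\in K.$$

Suppose for the moment that $\Omega\neq\emptyset$. For $x\in\Omega$, let $T_i(x)$ be the subdifferential of $F_i(x,\cdot)$ at $x$. By (H2) and (H3), each $T_i$ is an operator, and every $(t,\lambda)$-solution $x$ satisfies
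$$\langle b_\lambda-q,y-x\rangle\le t,\qquad y\in\Omega,\ q\in\sum_i\lambda_iT_i(y).\tag{4.1}$$

We call $(t,\delta,\theta)$ *admissible* if $0<t\le\delta^2\le1$, $\delta>0$, $\theta\in[t,1]^m$ and $\max_i\theta_i\ge1/(2m)$. Fix such a triple and one cell $x_Q+Q$ of Theorem 3.3, with its data $H,c_i,S_i$. Put
$$\Psi_i(x)=\theta_ib_i-c_i-S_i(x-x_Q),\qquad\Psi(\omega,x)=\sum_i\omega_i\Psi_i(x),\qquad S_\omega=\sum_i\omega_iS_i.$$
For $a\ge1$, let $E_Q(a)$ be the set of tilts $b$ with $|b|\le a$ for which there exist $\omega\in[1/2,3]^m$, $x\in x_Q+Q$ and $e\in Q$ satisfying
$$|e|\ge\delta/a,\qquad\Psi(\omega,x)\in aQ^*,\qquad S_\omega e\in aQ^*,\qquad|\langle\Psi_i(x),e\rangle|\le at\quad\forall i.\tag{4.2}$$
Informally, the model then has a segment of approximate solutions along which no criterion changes.

**Lemma 4.1.** *With a constant depending only on $m,n,R,a$,*
$$|E_Q(a)|\lesssim t\,\delta^{-m-1}\,|Q|\max_{\omega\in[0,3]^m}\det(I+H+S_\omega).$$

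*Proof.* *Step 1. Linearization.* Introduce slack variables equal to $\Psi(\omega,x)$, $S_\omega e$ and $\langle\Psi_i(x),e\rangle$. Rescale the variables so that $Q$, $Q^*$ and $[-t,t]$ become unit balls. Then $E_Q(a)$ is the projection of a set to which Lemma 2.1 applies. Fix a point of this set. It remains to estimate the corresponding $\mathcal K$.

Put $S=S_\omega$ and $\lambda_i=\theta_i\omega_i$, so that $|\lambda|\approx1$. By (3.3) and the definition of $K_R$,
$$\Psi_i(x)=\theta_iu_i+O(Q^*),\qquad S_ie=\theta_iz_i+O(Q^*),\qquad|u_i|,|z_i|\lesssim1.$$
Let $U$ and $Z$ be the matrices with columns $u_i$ and $z_i$. Then (4.2) gives
$$U\lambda,\ Z\lambda,\ Se\in O(Q^*),\qquad\langle u_i,e\rangle=O(t/\theta_i).\tag{4.3}$$
Let $\beta\in\mathcal K$. Let $\dot\omega,\xi,v$ be the accompanying increments of $\omega,x,e$, and put $\nu_i=\theta_i\dot\omega_i$. Then $|\beta|\le1$, $|\nu_i|\le\theta_i$ and $\xi,v\in Q$. The linearized equations read
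$$\begin{aligned}\beta_\lambda&=S\xi-U\nu+O(Q^*),\\ Sv+Z\nu&=O(Q^*),\\ \langle\beta_i,e\rangle&=-\langle z_i,\xi\rangle-\langle u_i,v\rangle+O(t/\theta_i).\end{aligned}\tag{4.4}$$

*Step 2. Two dual ellipsoids.* Put $d=n+m$, $h_i=t/\theta_i^2$, $J=\operatorname{diag}(h_i)$, and
$$M=\begin{pmatrix}S\\-Z^T\end{pmatrix},\qquad G=MH^{-1}M^T+\begin{pmatrix}H&0\\0&J\end{pmatrix}.$$
In $R^d$, define
$$\mathcal P=\sqrt t\,G^{1/2}\mathbb B,\qquad\mathcal E=\sqrt t\,G^{-1/2}\mathbb B,\qquad\Gamma(v,\nu)=-(U\nu,U^Tv).$$
The middle relation in (4.4) gives $(v,\nu)\in O(\mathcal E)$. The other two give
$$(\beta_\lambda,\beta e)\in O(\mathcal Y),\qquad\mathcal Y:=\mathcal P+\Gamma\mathcal E.$$
Also $\langle\beta_\lambda,e\rangle=O(t)$, by (4.3) and (4.4).

Let $\Pi$ be the orthogonal projection onto the plane spanned by $(e,0)$ and $(0,\lambda)$, and let $\Pi'=I-\Pi$. Write $\beta$ in orthonormal bases beginning with $\lambda/|\lambda|$ and $e/|e|$. Its corner entry is $O(t/\delta)$. The rest of its first row and first column is obtained from $\Pi'(\beta_\lambda,\beta e)$ by dividing $n-1$ coordinates by $|\lambda|$ and $m-1$ coordinates by $|e|$. All other entries are bounded. Hence
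$$|\mathcal K|\lesssim t\delta^{-m}|\Pi'\mathcal Y|,\tag{4.5}$$
where the last volume is $(d-2)$-dimensional.

Let $\mathcal Y'$ be the image of $\mathcal P\times\mathcal E$ under the linear map $(p,z)\mapsto\Pi'(p+\Gamma z)+\Pi z$, which has bounded norm. Then $\Pi'\mathcal Y'=\Pi'\mathcal Y$. For $z=(e,0)$ and $z=(0,\lambda)$, (4.3) shows that $z\in O(\mathcal E)$ and $\Gamma z\in O(\mathcal P)$. So $\mathcal Y'$ contains a fixed positive multiple of each of these two vectors, and therefore
$$\delta\,|\Pi'\mathcal Y|\lesssim|\mathcal Y'|.\tag{4.6}$$
If $g_1,\dots,g_d$ are the eigenvalues of $G$, then $\mathcal P\times\mathcal E$ lies in a box with half-sides $\sqrt t\,g_k^{\pm1/2}$. By the Cauchy–Binet formula, $|\mathcal Y'|$ is at most a constant times the product of the $d$ largest half-sides. Thus
$$|\mathcal Y'|\lesssim t^{d/2}\prod_k\max(g_k^{1/2},g_k^{-1/2})\le t^{d/2}\frac{\det(I+G)}{(\det G)^{1/2}}.\tag{4.7}$$

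*Step 3. The determinants.* Put $N=H+S^TH^{-1}S$ and $W=Z(I+J)^{-1}Z^T\lesssim I$. Sylvester's determinant identity gives
$$\det G=\det J\,\det(N+ZJ^{-1}Z^T),$$
$$\det(I+G)=\frac{\det(I+J)}{\det H}\det(I+H)\det\big(H+W+S^T(I+H)^{-1}S\big).$$
Apply Lemma 2.2 with $P'=H+W$ and with $P$ a large constant multiple of $I+H$. This gives
$$\det(I+G)\lesssim\frac{\det(I+J)}{\det H}\det(I+H+S)\det(H+W+S).\tag{4.8}$$
Since $H\ge tI$ and $Z$ is bounded,
$$(H+W+S)^TH^{-1}(H+W+S)\le3(N+WH^{-1}W)\lesssim N+\sum_i\frac{a_i}{h_i}z_iz_i^T,$$
where $a_i=4h_i/(t(1+h_i)^2)$. We have $a_i\ge1$ because $t\le h_i\le1/t$. Multiplying one positive semidefinite rank-one summand by $a_i$ multiplies the determinant by at most $a_i$. Hence
$$\det(H+W+S)^2\lesssim\det H\,\frac{\det G}{\det J}\prod_ia_i\lesssim\frac{\det H\,\det G}{t^m\det(I+J)^2}.$$
Inserting this in (4.8) and (4.7), we get
$$|\mathcal Y'|\lesssim t^{n/2}(\det H)^{-1/2}\det(I+H+S)\approx|Q|\det(I+H+S).$$
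Together with (4.5) and (4.6), this proves the lemma. □

The next result takes the place of uniqueness for the scalarized problems. A fixed weight may have a large solution set, so we let the weight depend on the point.

**Proposition 4.2.** *For every admissible $(t,\delta,\theta)$ there is a set $E(t,\delta,\theta)\subset\{|b|\le1\}$ with the following properties.*

(i) *Its $(t/\delta)$-neighborhood has volume at most $c\,t\delta^{-m-1}$. The constant $c$ is independent of $t$ and $\delta$. Under* (H4) *it is also independent of $\theta$.*

(ii) *Let $|b|\le1$ and $b\notin E(t,\delta,\theta)$. Let $x_0$ be a $(t,\lambda^0)$-solution, where $\theta_i\le\lambda_i^0\le2\theta_i$. Then there is a continuous mapping $\lambda:K\to(0,3]^m$ such that every $z\in K$ which is a $(t,\lambda(z))$-solution satisfies $|z-x_0|<12\delta$.*

*Proof.* The statement is trivial if $K$ is a point. It involves only the restriction of $b$ to the directions of $K$, and (i) is preserved on taking preimages in the unit ball. We may therefore work in the affine hull of $K$ and assume $\Omega\ne\emptyset$.

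We take $E(t,\delta,\theta)=\{|b|\le1\}\cap\bigcup_QE_Q(a)$, where $Q$ runs through the cells of Theorem 3.3. The constants $R$ and $a=a(m,n)$ are chosen below. By Lemma 3.2(i), the $(t/\delta)$-neighborhood of $E_Q(a)$ lies in $E_Q(a+3m)$. So (i) follows from Lemma 4.1 and Theorem 3.3(ii), provided $R$ has the stated independence. We now prove (ii).

*Step 1. Choice of a cell.* Let $D^0$ be the enlargement of $T^0=\tau I+\sum_i\lambda_i^0T_i$. By Lemma 3.1(iv), the point $p_0=b_{\lambda^0}+\tau x_0$ is the centroid of $D^0(x_1)$ for some $x_1\in\Omega$, and $D^0(x_1)$ is bounded independently of $t,\delta,\theta$.

Let $y=(x_0+x_1)/2$ and $q\in T^0(y)$. Then $\langle p_0-q,y-x_1\rangle\le t$, while (4.1) gives $\langle p_0-q,y-x_0\rangle\le t-\tau|y-x_0|^2$. Adding these inequalities, we obtain
$$|x_1-x_0|\le3\delta.$$

The set $D^0(x_1)$ contains a translate of $D(x_1)$, since $\lambda_i^0\ge\theta_i$. Thus $Q(x_1)^*$ is uniformly bounded. Under (H4) the $T_i$ are bounded, and so $x_1\in K_R$ with $R$ independent of $t,\delta,\theta$.

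Without (H4), let $v\in Q(x_1)$, $q_i^\pm\in T_i(x_1\pm v)$ and $q^\pm=\sum_i\lambda^0_iq_i^\pm$. By (3.3) at $x_1$ and the inclusion $T^0(x_1)\subset D^0(x_1)$, both $q^++q^-$ and $\langle q^+-q^-,v\rangle$ are bounded. Summing the inequalities (3.2) for the operators $T_i$ bounds $\sum_i\lambda_i^0(|q_i^+|+|q_i^-|)$. Thus $x_1\in K_R$ with $R$ depending on $\theta$, but not on $t$ or $\delta$.

Choose a cell with $x_1\in x_Q+Q/2$ and $Q\approx Q(x_1)$. Since $p_0$ is the centroid of $D^0(x_1)$, there is a constant $c_0(m,n)>0$ with
$$p_0+c_0Q^*\subset D^0(x_1).\tag{4.9}$$
From now on, constants depend only on $m$ and $n$.

*Step 2. Moving inside the cell.* Put $\omega_i^0=\lambda_i^0/\theta_i$. Consider $\zeta=(\omega-\omega^0,x-x_1,w)$, with the Euclidean product norm for which the three factors have unit balls $\mathbb B$, $Q$ and $Q^*$. Define
$$\sigma(\zeta)=\Psi(\omega^0,x_1)-\Psi(\omega,x)+w,\qquad\lambda_i=\theta_i\omega_i.$$
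We claim that there is a constant $\kappa\in(0,1/2)$ such that $|\zeta|\le\kappa$ implies
$$\langle b_\lambda+\sigma(\zeta)-q-\tau(y-x_0),\,y-x\rangle\le2t,\qquad y\in\Omega,\ q\in\sum_i\lambda_iT_i(y).\tag{4.10}$$

Write $q=\sum_i\lambda_iq_i$ with $q_i\in T_i(y)$. Set $\omega_0=\omega_0^0=1$ and
$$r_0=\tau(y-x_1),\qquad r_i=\theta_iq_i-c_i-S_i(y-x_Q),\qquad p=\Psi(\omega^0,x_1)+\tau(x_0-x_1).$$
Since $S_\omega$ is skew-symmetric, the left side of (4.10) equals
$$\Big\langle p+w-\sum_{i=0}^m\omega_ir_i,\ y-x\Big\rangle.\tag{4.11}$$
For the rest of this step, normalize so that $x_1=0$, $t=1$ and $Q=Q^*=\mathbb B$. Let $-\ell$ be the value of (4.11) at $\zeta=0$. By (4.9),
$$\ell+1\ge c_0|y|.$$
Each $r_i$ is monotone in $y$, and it is $O(1)$ for $|y|\le1/2$. The last inequality, used on $|y|=1/2$, therefore gives $p=O(1)$. Monotonicity against the points of $\mathbb B/2$ gives
$$|r_i|/2\le\langle r_i,y\rangle+O(1+|y|).$$
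Summing with the weights $\omega_i^0\in[1,2]$, we find
$$1+|y|+\sum_i\big(|r_i|+|\langle r_i,y\rangle|\big)\lesssim\ell+2.$$
Hence (4.11) is at most $-\ell+O(\kappa)(\ell+2)$, which is at most $2$ for small $\kappa$. This proves (4.10). In the original coordinates, the bound on $p$ also gives $\Psi(\omega^0,x_1)\in O(Q^*)$.

*Step 3. A continuous right inverse of $\sigma$.* Suppose that $|\zeta|\le\kappa$ and $|\sigma(\zeta)|\le18t/\delta$. Then $\Psi(\omega,x)\in O(Q^*)$. We assert that
$$|\sigma'(\zeta)^Te|\ge\frac{36t}{\kappa\delta}|e|,\qquad e\in R^n.\tag{4.12}$$
Otherwise there is $e$ with $|e|=\kappa\delta/36$ and $|\sigma'(\zeta)^Te|<t$. The three components of this inequality give $|\langle\Psi_i(x),e\rangle|\le t$, $S_\omega e\in Q^*$ and $e\in Q$. For a sufficiently large constant $a$, this means $b\in E_Q(a)$, which is excluded.

For $|u|\le18t/\delta$, solve
$$\dot\zeta=\sigma'(\zeta)^T\big(\sigma'(\zeta)\sigma'(\zeta)^T\big)^{-1}u,\qquad\zeta(0)=0.$$
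The right side is smooth, because $\sigma$ is a submersion in $w$. Along the solution, $\sigma(\zeta(s))=su$. By (4.12), the speed is at most $\kappa/2$ as long as $s\le1$ and $|\zeta|\le\kappa$. So the solution exists on $[0,1]$. Its endpoint $\zeta_u$ depends continuously on $u$ and satisfies $|\zeta_u|\le\kappa$ and $\sigma(\zeta_u)=u$.

*Step 4. The weights.* For $z\in K$, put
$$u=\frac{18t}{\delta}\cdot\frac{z-x_0}{\max(\delta,|z-x_0|)}.$$
Let $\lambda(z)$ and $x$ be the weight and the point determined by $\zeta_u$. Then $\lambda(\cdot)$ is continuous with values in $(0,3]^m$, and $|x-x_0|\le4\delta$.

Suppose that $z$ is a $(t,\lambda)$-solution for $\lambda=\lambda(z)$ and that $|z-x_0|\ge12\delta$. Let $y\in[x,z]$ satisfy $|y-x|=4\delta$, and let $q\in\sum_i\lambda_iT_i(y)$. Since $|z-y|\ge|y-x|$, (4.1) gives $\langle q-b_\lambda,y-x\rangle\le t$. By (4.10),
$$\langle u,y-x\rangle\le2t+t+\tau\cdot8\delta\cdot4\delta=35t.$$
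But the cosine of the angle between $z-x_0$ and $z-x$ is at least $1/2$. Hence $\langle u,y-x\rangle\ge36t$, a contradiction. □

## 5 Continuity of the Solution Sets

We make two reductions for the proofs of Theorems 5.2 and 6.1.

First, $C^*$ is a finite union of cones, each generated by a basis $f_1,\dots,f_m$. Replacing $F$ by $(f_1\circ F,\dots,f_m\circ F)$ changes the tilts by a linear isomorphism. The set $V_W$ is the union of the weak solution sets of these finitely many systems, and $V_P$ contains their proper solution sets. So it suffices to treat $C=R^m_+$.

Second, it suffices to treat the tilts in one ball at a time. After multiplying $F$ and $b$ by a positive constant, we may assume that these tilts satisfy
$$|b|\le1,\qquad|F_i^b(x,y,\mu_0)|\le1/(2m)\quad\text{on }K\times K.\tag{5.1}$$

Let $P_K$ denote the nearest point projection onto $K$.

**Lemma 5.1.** *Suppose that* (H1) *and* (H2) *hold, $C=R^m_+$ and $|b|\le1$.*

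(i) *If $\lambda\in[0,3]^m$ and $z'\in V_\lambda(b,\mu)$, then $P_Kz'$ is a $(9m\eta(\mu),\lambda)$-solution, and $|z'-P_Kz'|\le\eta(\mu)$.*

(ii) *For every continuous $\lambda:K\to(0,3]^m$ and every $\mu$, there is a point $z'\in V_{\lambda(P_Kz')}(b,\mu)\subset V_P(b,\mu)$.*

*Proof.* (i) Given $y\in K$, choose a nearest point $y'\in A(\mu)$. Then $F_i^b(P_Kz',y,\mu_0)$ and $F_i^b(z',y',\mu)$ differ by at most $3\eta(\mu)$.

(ii) The function $\sum_i\lambda_i(P_Kz')F_i^b(z',y',\mu)$ is continuous on $A(\mu)\times A(\mu)$, convex in $y'$ and zero on the diagonal. By the inequality of Fan [10], there is $z'$ for which it is nonnegative for all $y'$. □

**Theorem 5.2.** *Suppose that* (H1)–(H3) *hold. There is a set $\mathcal N$ of tilts, of $\sigma$-finite $(mn-1)$-dimensional Hausdorff measure and depending only on the system at $\mu_0$, such that for every $b\notin\mathcal N$:*

(i) $\operatorname{cl}V_P(b,\mu_0)=\operatorname{cl}V(b,\mu_0)=V_W(b,\mu_0)$;

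(ii) *$V_P(b,\cdot)$, $V(b,\cdot)$ and $V_W(b,\cdot)$ are H-continuous, and hence lower semicontinuous, at $\mu_0$.*

*Proof.* Let $I\subset\{1,\dots,m\}$ be nonempty. Let $\theta\in\{1,1/2,1/4,\dots\}^I$ satisfy $\max_i\theta_i\ge1/(2|I|)$, and let $\delta=1/j$ for a positive integer $j$. Apply Proposition 4.2 to the subsystem $(F_i)_{i\in I}$. Let $\mathcal N(I,\theta,\delta)$ be the set of $b$ with $|b|\le1$ such that $(b_i)_{i\in I}\in E(t,\delta,\theta)$ for every admissible $t$.

The $t$-neighborhood of this set has volume $O(t)$ as $t\to0$. Hence the set has finite $(mn-1)$-dimensional Hausdorff measure. Let $\mathcal N$ be the union of these countably many sets.

Let $b\notin\mathcal N$ and $x_0\in V_W(b,\mu_0)$. Then $x_0\in V_{\lambda^0}(b,\mu_0)$ for some $\lambda^0\ge0$ with $\sum_i\lambda_i^0=1$. Let $I$ be the support of $\lambda^0$, and choose $\theta$ as above with $\theta_i\le\lambda_i^0\le2\theta_i$ on $I$. Given $\delta=1/j$, choose an admissible $t$ with $(b_i)_{i\in I}\notin E(t,\delta,\theta)$. Proposition 4.2 provides weights $\lambda_i(\cdot)$ for $i\in I$. Put $\lambda_i(\cdot)=t$ for $i\notin I$.

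Suppose that $18m\eta(\mu)\le t$, and take $z'\in V_P(b,\mu)$ from Lemma 5.1(ii). By Lemma 5.1(i) and (5.1), the point $z=P_Kz'$ is a $(t,\lambda(z))$-solution of the subsystem. Thus $|z'-x_0|\le12\delta+\eta(\mu)$. Since $\delta$ is arbitrary, taking $\mu=\mu_0$ proves (i). We also obtain
$$\operatorname{dist}(x_0,V_P(b,\mu))\to0\qquad(\mu\to\mu_0).$$
The convergence is uniform in $x_0$, because $V_W(b,\mu_0)$ is compact.

Conversely, let $\mu_k\to\mu_0$ and $x_k\in V_W(b,\mu_k)$. Pass to a subsequence along which the points and their normalized weights converge. By Lemma 5.1(i), the limit point lies in $V_W(b,\mu_0)$. These two facts, together with (i) and $V_P\subset V\subset V_W$, prove (ii). □

**Remark 5.3.** (a) The size of $\mathcal N$ is optimal. Let $A(\mu)=[0,1]^n$, $C=R^m_+$, $\mu_0=0$ and $F(x,y,\mu)=(-\mu(y_1-x_1),0,\dots,0)$. Suppose that $b_{11}=0$ and that all other entries of $b$ are positive. Then $V_W(b,0)$ is an edge of the cube, while $V_W(b,\mu)$ is a vertex for $\mu>0$.

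(b) Assumption (H3) cannot be omitted. Let $m=1$, $A(\mu)=[0,1]^2$ and $F(x,y,\mu)=\langle\gamma_\mu(x_1),y-x\rangle$ for $\mu\in\{0,1,1/2,\dots\}$. Here $\gamma_0$ is a continuous curve filling the unit square, and the $\gamma_{1/k}$ are polygonal curves converging to it uniformly. For almost every $b$ in the square, there is an interior solution at $\mu=0$ and none at any $\mu=1/k$.

The next example shows that H-continuity of $V$ and $V_P$ cannot be replaced by continuity in the sense of Berge, even under strong monotonicity.

**Example 5.4.** Let $A(\mu)=[-2,2]$, $C=R^2_+$, $|\mu|<1/4$, and
$$F(x,y,\mu)=\big((x-\mu)(y-x),\ (x-\mu-1)(y-x)\big).$$
For $|b|<1/4$, both $V(b,\mu)$ and $V_P(b,\mu)$ equal the open interval $(\mu+b_1,\mu+1+b_2)$. The open set $V(b,0)$ does not contain $V(b,\mu)$ for any $\mu\ne0$. So neither mapping is upper semicontinuous.

In particular, the upper semicontinuity asserted in Theorems 3.3 and 5.1–5.3 of [7] does not hold as stated. In those proofs, the scalarizing functional depends on the index of the net.

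## 6 Hölder Continuity of the Solution Sets

Define the gap function
$$g_b(x)=\min_{f\in C^*,\,|f|=1}\ \max_{y\in K}\ \big(-f(F^b(x,y,\mu_0))\big),\qquad x\in K.$$
It is nonnegative and vanishes exactly on $V_W(b,\mu_0)$.

**Theorem 6.1.** *Suppose that* (H1)–(H4) *hold, and let $0<\alpha<1/(m+1)$. There is a set $\mathcal N_\alpha$ of tilts, depending only on $\alpha$ and the system at $\mu_0$, with*
$$\dim_H\mathcal N_\alpha\le mn-1+\frac{m\alpha}{1-\alpha}<mn,$$
*such that the following holds. For every $b\notin\mathcal N_\alpha$ there is $L$ such that, whenever $\eta(\mu)\le1$,*
$$\operatorname{dist}(x,V_P(b,\mu))\le L\big(g_b(x)+\eta(\mu)\big)^\alpha,\qquad x\in K,\tag{6.1}$$
*and*
$$d_H\big(\Sigma(b,\mu),\Sigma(b,\mu_0)\big)\le L\,\eta(\mu)^\alpha,\qquad\Sigma\in\{V_P,V,V_W\}.\tag{6.2}$$

*Proof.* We use the reductions of Section 5, which affect the estimates only by constant factors. Put $t_k=2^{-k}$, $\delta_k=t_k^\alpha$ and $\gamma_k=t_k/\delta_k$. Let $E_k$ be the union of the sets $E(t_k,\delta_k,\theta)$ over all admissible $\theta$ whose entries are powers of two. There are at most $(k+1)^m$ such $\theta$.

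By Proposition 4.2(i), the $\gamma_k$-neighborhood of $E_k$ has volume $O(k^m\gamma_k\delta_k^{-m})$. Hence $E_k$ is covered by
$$O\big(k^m\gamma_k^{-s}\big),\qquad s=mn-1+\frac{m\alpha}{1-\alpha},$$
balls of radius $2\gamma_k$. It follows that $\mathcal N_\alpha=\bigcap_l\bigcup_{k\ge l}E_k$ has Hausdorff dimension at most $s$.

Let $b\notin E_k$ for all $k\ge k_0$. Suppose that $k\ge k_0$ and
$$18m\big(g_b(x)+\eta(\mu)\big)\le t_k.\tag{6.3}$$
Then $x$ is a $(t_k/2,\lambda)$-solution for some $\lambda\ge0$ with $\sum_i\lambda_i=1$. By (5.1), it is a $(t_k,\lambda^0)$-solution for $\lambda_i^0=\max(\lambda_i,t_k)$. Choose powers of two $\theta_i\in[t_k,1]$ with $\theta_i\le\lambda_i^0\le2\theta_i$. Proposition 4.2(ii) and Lemma 5.1 give
$$\operatorname{dist}(x,V_P(b,\mu))\le12\delta_k+\eta(\mu)\le13\,t_k^\alpha.$$
Take the largest $k$ satisfying (6.3), or let $k\to\infty$ if the left side of (6.3) is zero. This proves (6.1) when $g_b(x)+\eta(\mu)$ is small. In the remaining cases, (6.1) holds after increasing $L$, because $V_P(b,\mu)$ is nonempty and the distance is at most $\operatorname{diam}K+1$.

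By (6.1), every point of $V_W(b,\mu_0)$ is within $L\eta(\mu)^\alpha$ of $V_P(b,\mu)$. Conversely, let $x'\in V_W(b,\mu)$. Lemma 5.1(i) gives $g_b(P_Kx')\le9m\eta(\mu)$. Applying (6.1) at $\mu_0$ shows that $x'$ is within $O(\eta(\mu)^\alpha)$ of $V_P(b,\mu_0)$. Since $V_P\subset V\subset V_W$, (6.2) follows. □

**Corollary 6.2.** *Suppose that* (H1)–(H3) *hold, that $F$ is Lipschitz, and that $A$ is Lipschitz in the Hausdorff distance. Then for almost every tilt $b$ and every $\alpha\in(0,1/(m+1))$,*
$$d_H\big(\Sigma(b,\mu),\Sigma(b,\mu_0)\big)=O\big(d(\mu,\mu_0)^\alpha\big)\qquad(\mu\to\mu_0)$$
*for each $\Sigma\in\{V_P,V,V_W\}$.*

*Proof.* Here (H4) holds and $\eta(\mu)=O(d(\mu,\mu_0))$. Apply Theorem 6.1 along a sequence of exponents increasing to $1/(m+1)$. □

Finally, we show that the threshold is optimal, even for convex vector optimization over a fixed set.

**Theorem 6.3.** *Let $n\ge m$ and $C=R^m_+$. There are a system satisfying* (H1)–(H4) *and a nonempty open set of tilts for which* (6.2)*, with $\Sigma=V_W$, fails for every $\alpha>1/(m+1)$ and every $L$.*

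*Proof.* We may assume $n=m$. For larger $n$, take the product of $K$ with a ball and let $F$ be independent of the new variables; the weak solution sets then project onto those below.

Let $A(\mu)=K$ be a large ball. Let $\Lambda$ be the space of continuous convex functions on $K$ with the uniform distance, and put $F_i(x,y,\mu)=\mu(y)-\mu(x)$ for all $i$. We shall choose $\mu_0=\psi$.

Suppose that $p\in\operatorname{conv}\{b_1,\dots,b_m\}$ and that $x$ minimizes $\psi-\langle p,\cdot\rangle$ up to an error $\varepsilon$. Then the function $\mu=\max(\psi,\ \psi(x)+\langle p,\cdot-x\rangle)$ satisfies
$$x\in V_W(b,\mu),\qquad\eta(\mu)\le2\sqrt m\,\varepsilon.\tag{6.4}$$
For $m=1$, the choice $\psi(x)=x^2/2$ now proves the theorem. Let $m\ge2$.

Choose disjoint closed cubes $W_1,W_2,\dots$ in the unit ball of $R^{m-1}$. For each $k$, take a small $r=r_k<1/k$ and put $\gamma=r^m\log^2(1/r)$. Choose $N\ge c_kr^{1-m}$ points $a_j\in W_k$ that are $2r$-separated and at distance at least $r$ from $\partial W_k$. Let $s_j$ be independent and uniformly distributed in $[0,2r)$. We call the points $(a_j,s_j+2rl)$, $l\in\mathbb Z$, the centers of generation $k$. The open balls of radius $r_k$ about these centers are pairwise disjoint over all generations.

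Let $\mathcal L$ be the set of affine functions $\ell$ on $R^{m-1}$ with $|\nabla\ell|\le1$ and $|\ell(0)|\le2$. For fixed $\ell$, the probability that no center $(a,s)$ of generation $k$ satisfies $\gamma/4<\ell(a)-s<3\gamma/4$ is
$$\Big(1-\frac{\gamma}{4r}\Big)^N\le\exp\big(-c_k\log^2(1/r)/4\big).$$
In the uniform norm on the unit ball, $\mathcal L$ has a $(\gamma/8)$-net with $O(\gamma^{-m})$ elements. For sufficiently small $r$, we can therefore fix the $s_j$ so that every $\ell\in\mathcal L$ has a center $(a,s)$ of generation $k$ with
$$0<\ell(a)-s<\gamma.\tag{6.5}$$

Outside the balls, put $\psi(x)=|x|^2/2$. In the ball with center $c$ and radius $r$, put
$$\psi(x)=\frac{|x|^2}2+\int_0^{|x-c|}(h(s)-s)\,ds,$$
where $h$ is piecewise linear with nodes $(0,0)$, $(r/3,r/2)$, $(2r/3,r/2)$ and $(r,r)$. The integral vanishes at $|x-c|=r$, and inside the ball
$$\nabla\psi(x)=c+h(|x-c|)\frac{x-c}{|x-c|}.$$
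Since $h$ is nondecreasing, modifying finitely many balls gives a convex $C^1$ function. These functions and their gradients converge uniformly on $K$. Thus $\psi$ is convex and $C^1$.

Consider the tilts $b$ whose rows span the graph of an affine function $\ell$ with $|\nabla\ell|<1$ and $|\ell(0)|<1$. We require also that the convex hull of the rows contain, in its relative interior, the part of this graph over $2\mathbb B$, and that it lie in $K$ at distance more than $2$ from $\partial K$. For large $K$, these tilts form a nonempty open set. For each of them,
$$V_W(b,\mu_0)=(\nabla\psi)^{-1}\big(\operatorname{conv}\{b_1,\dots,b_m\}\big).$$

Let $\nu$ be the upward unit normal of the graph. Apply (6.5) to the graph translated by $-r\nu/2$. We obtain a center $c$ of generation $k$ and $\varepsilon\in(0,\gamma)$ such that $p=c+(r/2+\varepsilon)\nu$ lies in the convex hull of the rows. Put $x=c+r\nu/2$, so that $\nabla\psi(x)=x$.

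The gradient maps $c+(2r/3)\mathbb B$ into $c+(r/2)\mathbb B$, which misses the graph. Hence
$$\operatorname{dist}(x,V_W(b,\mu_0))\ge r/6.$$
On the other hand, $\psi-\langle p,\cdot\rangle$ has a minimizer in $c+r\mathbb B$, and its gradient at $x$ has length $\varepsilon$. So $x$ minimizes it up to an error $2r\gamma$. By (6.4), there is $\mu_k$ with
$$\eta(\mu_k)\le4\sqrt m\,r_k^{m+1}\log^2(1/r_k),\qquad d_H\big(V_W(b,\mu_k),V_W(b,\mu_0)\big)\ge r_k/6.$$
Letting $k\to\infty$ completes the proof. □
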